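# The State Space of a Spectral State Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral state space model of Agarwal, Suo, Chen and Hazan convolves its input with $K$ numerically computed eigenvectors of a Hankel matrix. It keeps no recurrent state. We ask how many states a linear dynamical system needs in order to compute the same features.

We answer this for the model's single filter bank for both signs of eigenvalues, in the limit of unbounded context. The least number of states that reproduces the first $K$ filters to accuracy $\varepsilon$ is
$$K+(1+o(1))\,\frac{\sqrt{2K}}{\pi}\,\log\frac1\varepsilon ,\qquad 1\ll\log\frac1\varepsilon\ll\sqrt K .$$
An explicit real diagonal system attains this count. The proof rests on an exact diagonalization of the Hankel matrix: we give every normalized filter in closed form and an exact equation for every eigenvalue.

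## 1 Introduction

Long-range sequence models are often trained as convolutions and deployed as recurrences. A linear dynamical system (LDS)
$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t+Du_t$$
can be run either way. Its memory cost at inference is the dimension of the state $x_t$.

The Spectral Transform Unit (STU) of [ASCH23], which builds on spectral filtering [HSZ17], is defined only as a convolution. It forms the features $U_{t,k}=\sum_j\phi_k(j)u_{t-j}$, where $\phi_1,\dots,\phi_K$ are the top eigenvectors of a fixed Hankel matrix. A small number of these features approximates every LDS with symmetric $A$ and $\|A\|\le1$.

**Where is the state?** We study the reverse simulation. The $K$ filters are orthonormal, so a recurrence that computes them needs at least $K$ states. How many more does it need, and where should its eigenvalues lie?

**Why is a formula for the filters useful?** An upper bound on the number of states follows from the ratios of the Hankel eigenvalues. For a lower bound we need to know the filters themselves. Appendix D of [ASCH23] proposes a Hankel matrix that handles positive and negative eigenvalues of $A$ together. We show that this matrix can be diagonalized exactly.

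### 1.1 Our Contributions

Theorem 3.1 gives all eigenvalues and normalized eigenvectors of that matrix at infinite length. In particular $\lambda_n\approx32\pi e^{-\pi\sqrt{2n+1/12}}$, with an explicit error bound for every $n$. Two corollaries give the eigenvalue asymptotics of the original matrix of [HSZ17] and the worst-case approximation error of the filters up to a constant factor.

Theorem 4.1 determines the state dimension, including the constant in its second-order term. The lower bound holds against all linear systems, including those with complex or non-diagonalizable $A$.

### 1.2 Related work

**Distillation.** Long convolutions are distilled into recurrences in [MPF+23]. The closest work is SpectraLDS [SFDH25], which does this for spectral filters; see also [GSFH26]. The error bound of [SFDH25] contains the norm of a pseudo-inverse that is controlled there by experiment. Our upper bound has no such factor. Placing poles at the zeros of a singular vector is a classical device [AAK71, BPS01]. We know of no earlier matching lower bound.

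**Hankel spectra.** The analyses in [HSZ17, ASCH23] use an eigenvalue bound of the form $e^{-ck/\log L}$ at length $L$. For infinite moment matrices of this type, Widom [Wid66] found the leading order of $\log\lambda_n$.

**Solvable difference equations.** The change of variables linking such Hankel matrices to Fermi gas kernels appears in [HMO12]. Our kernel is a multiple of that of the $N_f=4$ matrix model, studied semiclassically and numerically in [GM14, HO14]. Exact eigenvalue equations in terms of periods were conjectured for related operators in [GHM14].

We borrow from this literature the idea of solving a difference equation with periodic coefficients by integrals on its spectral curve [KS17, Zak17, DKS21]. For a class of genus-one curves, [DKS21] prove that the predicted values are eigenvalues and account for almost all of them. For our matrix we obtain every eigenvalue, its index and the norm of its eigenfunction.

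## 2 Preliminaries

Sequences are indexed from $0$. We identify $v\in\ell^2$ with $\sum_jv(j)z^j$ in the Hardy space $H^2$ of the unit disc. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Spectral filters.** Let $\mu(\alpha)=(1-\alpha^2)(1,\alpha,\alpha^2,\dots)$ and
$$W=\int_{-1}^1\mu(\alpha)\mu(\alpha)^\top d\alpha,\qquad W_{ij}=\frac{8\,(1+(-1)^{i+j})}{(i+j+1)(i+j+3)(i+j+5)} .$$
The matrix in Appendix D of [ASCH23] is the leading $L\times L$ block of $W$. The operator $W$ is positive and injective, with trace $4/3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\phi_n$ its unit eigenvectors. Write $\mathcal E_K$ for the span of $\phi_1,\dots,\phi_K$, and $\Pi_K$ for the projection onto it.

The matrix of [HSZ17] is the leading block of $Z_{ij}=\int_0^1(1-\beta)^2\beta^{i+j}d\beta$. We denote the eigenvalues of $Z$ by $\sigma_k$. A superscript $(L)$ refers to the leading $L\times L$ block, with eigenvectors padded by zeros.

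**State dimension.** Take an LDS with scalar input, $K$ outputs, $D=0$ and complex matrices, where $A$ is $N\times N$. Its impulse responses are $\tilde\phi_k(j)=(CA^jB)_k$. It *realizes the first $K$ filters to accuracy $\varepsilon$* if
$$\Big\|\sum_{k\le K}m_k(\phi_k-\tilde\phi_k)\Big\|_2\le\varepsilon\|m\|_2\qquad\text{for all }m\in\mathbb C^K .$$
Thus every kernel formed from the filters is reproduced with relative error $\varepsilon$. Let $N(K,\varepsilon)$ be the least $N$ for which such a system exists.

We use the following theorem of Adamjan, Arov and Krein.

**Theorem 2.1** ([AAK71]; [Pel03, §4.1]). *Let $H$ be a positive compact Hankel operator with simple eigenvalues $\rho_1>\rho_2>\dots>0$. The inner factor $\Theta$ of its $(N+1)$-st eigenvector is a Blaschke product of degree $N$. Moreover $\|Hv\|\le\rho_{N+1}\|v\|$ for all $v\in\Theta H^2$.*

## 3 Spectral Filters in Closed Form

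For $0<\kappa\le1/9$, define
$$w(s)=\kappa\sinh^22s,\qquad R(s)=\sqrt{1-w(s)^2},\qquad P(s)=b-\frac8\pi\,s\coth2s+w(s).$$
The real number $b=b(\kappa)$ is fixed by the linear equation
$$\int_{-\pi/4}^{\pi/4}\frac{P(iy)}{R(iy)}\,dy=\operatorname{arccosh}\frac1\kappa. \tag{1}$$
Let $s_0>0$ solve $w(s_0)=1$. On $(-s_0,s_0)$ put
$$\theta(s)=\int_{-s_0}^s\frac{P(r)}{R(r)}\,dr,\qquad g(s)=\frac{\sin\theta(s)}{R(s)},$$
and set $\nu(\kappa)=\theta(s_0)/\pi$.

**Theorem 3.1.** *For each $n\ge1$, the equation $\nu(\kappa)=n$ has exactly one solution $\kappa_n\in(0,1/9]$. The eigenvalues of $W$ are simple and equal $\lambda_n=4\pi\kappa_n$. They satisfy*
$$\lambda_n=32\pi\exp\Big(-\pi\sqrt{2n+\tfrac1{12}+\delta_n}\Big),\qquad|\delta_n|\le\frac{\lambda_n}{12\pi}\le\frac1{27}. \tag{2}$$
*Let $b_n,\theta_n,g_n$ correspond to $\kappa_n$. Then $g_n$ continues holomorphically to $|\operatorname{Im}s|<\pi/2$. Up to sign, for $|z|<1$,*
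$$\sum_{j\ge0}\phi_n(j)z^j=\sqrt{\frac{32\,\kappa_n(1-\kappa_n^2)}{b_n-\kappa_n}}\;\frac{g_n(\operatorname{artanh}z)}{(1-z^2)^{3/2}} . \tag{3}$$

The proof is in Appendix A. The next two results, proved in Appendix C, relate it to the models of [ASCH23].

**Corollary 3.2.**

*(a) For $n\le L$ we have $0\le\lambda_n-\lambda_n^{(L)}\le L^{-2}$. With a suitable sign, $\|\phi_n^{(L)}-\phi_n\|\lesssim L^{-1}\sqrt{n/\lambda_n}$.*

*(b) For every $k$ we have $\lambda_{2k}\le\sigma_k\le\lambda_{2k-1}$. Hence $\sigma_k=32\pi e^{-2\pi\sqrt k}(1+O(k^{-1/2}))$, and $\sigma_k^{(L)}\le32\pi e^{-\pi\sqrt{4k-2}}$ for every $L\ge k$.*

**Corollary 3.3.** *For $K\ge1$,*
$$\sup_{|\alpha|\le1}\|\mu(\alpha)-\Pi_K\mu(\alpha)\|\asymp e^{-\frac\pi4\sqrt{2K}} .$$
*For any LDS with $A$ symmetric and $\|A\|\le1$, the STU of [ASCH23, Appendix D] with filters $\phi_1,\dots,\phi_K$ has one choice of weights such that, for all $t$ and all inputs of norm at most $a$,*
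$$\|y_t^{\rm LDS}-y_t^{\rm STU}\|\lesssim\|B\|\,\|C\|\,a\,t^{3/2}e^{-\frac\pi4\sqrt{2K}} .$$

## 4 The State Dimension of the STU

**Theorem 4.1.**

*(a) Let $N\ge K$. For $m=1,\dots,N$, let $\alpha_m=\tanh r_m$, where $\theta_{N+1}(r_m)=m\pi$. The system with $A=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$, $B=(1,\dots,1)^\top$ and a suitable real $C$ realizes the first $K$ filters to accuracy $\lambda_{N+1}/\lambda_K$. Consequently, for all $K\ge1$ and $0<\varepsilon<1$,*
$$N(K,\varepsilon)\le\frac12\Big(\sqrt{2K+\tfrac16}+\frac1\pi\log\frac1\varepsilon\Big)^2 .$$

*(b) If $K\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\sqrt K)$, then*
$$N(K,\varepsilon)=K+(1+o(1))\,\frac{\sqrt{2K}}\pi\,\log\frac1\varepsilon .$$

For example, $41$ real states reproduce $24$ filters to accuracy $10^{-3}$ over an infinite horizon.

The proof is in Appendix B. The lower bound comes from the sine in the closed form. An addition formula expresses later filters approximately through $\phi_{K-1}$ and $\phi_K$, using operations that preserve the state space of any LDS. A system that computes these two filters accurately must therefore also contain many directions outside $\mathcal E_K$.

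**Remark 4.2.** The proof of (a) also covers finite context. The same $A$ and $B$ reproduce the first $K$ length-$L$ filters, on their $L$ taps, to accuracy $\lambda_{N+1}/\lambda_K^{(L)}$. Applied to $Z$, it gives an $N$-state system with accuracy $32\pi e^{-\pi\sqrt{4N+2}}/\sigma_K^{(L)}$ for the filters of [HSZ17].

## 5 Conclusion

The filter bank defined by $W$ has a closed form, and its first $K$ features can be computed with $K+o(K)$ states at any fixed accuracy. In the range of Theorem 4.1(b), complex eigenvalues do not improve even the second term of the count.

The closed form and the lower bound concern $W$ at infinite length. For $Z$ and for finite $L$ we have proved only Corollary 3.2 and the upper bounds of Remark 4.2. The sharp count in those settings remains open.

## A Proof of Theorem 3.1

Define $G:\ell^2\to L^2(\mathbb R)$ by
$$(Gv)(s)=\operatorname{sech}^3s\,\sum_jv(j)\tanh^js .$$
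The substitution $\alpha=\tanh s$ gives $G^*G=W$. Summing a geometric series shows that $GG^*$ has kernel $\operatorname{sech}^2s\,\operatorname{sech}(s-r)\operatorname{sech}^2r$. Its unit eigenfunctions with nonzero eigenvalue are $\hat g_n=\lambda_n^{-1/2}G\phi_n$.

Write $\lambda=4\pi\kappa$ and $E=\log(8/\kappa)=\log(32\pi/\lambda)$. Every eigenvalue has $\kappa<1/9$, because $\operatorname{tr}W=4/3$. We need three lemmas.

**Lemma A.1.** *If $4\pi\kappa$ is an eigenvalue of $GG^*$, then it is simple and $\nu(\kappa)$ is an integer.*

**Lemma A.2.** *If $\nu(\kappa)$ is an integer, then $g$ continues holomorphically to $|\operatorname{Im}s|<\pi/2$ and is an eigenfunction of $GG^*$ with eigenvalue $4\pi\kappa$. Its norm is given by*
$$\|g\|^2=\frac{\pi(b-\kappa)}{8(1-\kappa^2)} .$$

**Lemma A.3.** *We have $b=\frac2\pi E+O(\kappa)$. The function $\nu$ is strictly increasing in $E$, and*
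$$\Big|\nu-\frac{E^2}{2\pi^2}+\frac1{24}\Big|\le\frac\kappa6 .$$

By Lemma A.3, $0<\nu(1/9)<1$ and $\nu\to\infty$ as $\kappa\to0$. So $\nu$ takes each positive integer value once, and no other integer value. Lemmas A.1 and A.2 identify these points with the eigenvalues. Setting $\nu=n$ in Lemma A.3 gives (2). Finally, (3) is the identity $G\phi_n=\sqrt{\lambda_n}\,g_n/\|g_n\|$, continued to the strip $|\operatorname{Im}s|<\pi/4$, which $\tanh$ maps onto the disc. ∎

### A.1 Proofs of Lemmas

Let $h=i\pi/2$, so that $w$ is $h$-periodic. We first record three facts.

**The difference equation.** For a candidate eigenfunction $f$, put $\psi=f\cosh^2s$. The eigenvalue equation reads
$$\lambda\psi(s)=\int_{\mathbb R}\operatorname{sech}(s-r)\operatorname{sech}^4r\;\psi(r)\,dr. \tag{4}$$
Suppose $\psi$ is holomorphic and $O(e^{-|\operatorname{Re}s|})$ on $|\operatorname{Im}s|\le\pi/2$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, and the shifts by $\pm h$ multiply $\hat\psi$ by $e^{\mp\pi\xi/2}$. So (4) is equivalent to $\psi(s+h)+\psi(s-h)=\frac{2\pi}\lambda\operatorname{sech}^4s\,\psi(s)$, that is, to
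$$f(s+h)+f(s-h)=-\frac2{w(s)}f(s). \tag{5}$$

**The multiplier.** Put $Y=(R-1)/w$. Then
$$Y^{-1}=-\frac{R+1}w,\qquad\frac{Y'}Y=\frac{4\coth2s}R,\qquad Y(-h/2)=e^{-\operatorname{arccosh}(1/\kappa)}. \tag{6}$$
The last identity uses the positive root $R$.

**Turning points.** These are the solutions of $w^2=1$. Modulo $h$ there are four: $\pm s_0$ and $\pm s_1+h/2$, where $\kappa\cosh^22s_1=1$. At each of them $ww'=4\coth2s$ and $(ww')^2=16(1+\kappa w)$. Summing over the four points gives
$$\Sigma:=\sum\frac{b+w}{(ww')^2}=\frac{b-\kappa}{4(1-\kappa^2)}. \tag{7}$$

**Proof of Lemma A.1.** The eigenspace is spanned by real functions that are even or odd. Let $f$ be one of them.

*Step 1: continuation.* By (4), $\psi$ is holomorphic and bounded on closed substrips of $|\operatorname{Im}s|<\pi/2$. Moving the line of integration within that strip continues $\psi$ to $|\operatorname{Im}s|<\pi$.

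Insert $\operatorname{sech}\zeta=2e^{-\zeta}+O(e^{-3\operatorname{Re}\zeta})$ into (4). On closed substrips this gives $\psi=\text{const}\cdot e^{-s}+O(e^{-3\operatorname{Re}s})$ as $\operatorname{Re}s\to+\infty$. Parity gives the behaviour at $-\infty$. Hence (5) holds, and it continues $f$ meromorphically to $\mathbb C$.

Define
$$d(s)=\tfrac i2\,w(s)\big(f(s+h)-f(s-h)\big).$$
Since $w(s)f(s\pm h)=-4\kappa\cosh^2s\,\psi(s\pm h)$, the function $d$ is holomorphic for $|\operatorname{Im}s|<\pi/2$. It is real on $\mathbb R$, and its parity is opposite to that of $f$. On closed substrips, for some constant $a_0$,
$$f=a_0e^{-3s}+O(e^{-5\operatorname{Re}s}),\qquad d=-\tfrac\kappa4a_0e^{s}+O(e^{-\operatorname{Re}s}). \tag{8}$$
By Cauchy's estimates these expansions can be differentiated.

Equation (5) gives
$$f(s\pm h)=-\frac{f\pm id}w,\qquad d(s+h)=-\frac{d-iR^2f}w. \tag{9}$$
Choose a local branch of $R$, the same at $s$ and $s+h$, and put $e_\pm=d\pm iRf$. Then (9) says that $e_\pm(s+h)=Y^{\pm1}e_\pm(s)$.

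*Step 2: two periodic functions.* Put
$$I=e_+e_-=d^2+R^2f^2,\qquad J=\frac R{2i}(e_+'e_--e_+e_-')=R^2(f'd-fd')-ww'fd. \tag{10}$$
Both are even, meromorphic on $\mathbb C$, and holomorphic for $|\operatorname{Im}s|<\pi/2$.

The function $I$ is $h$-periodic. It is therefore entire and is a Laurent series in $e^{4s}$. By (8) it is $O(e^{2|\operatorname{Re}s|})$, so it is constant. Its values on $(-s_0,s_0)$ show that the constant is positive, and we scale $f$ so that $I=1$. Then $a_0\ne0$, since otherwise (8) would force $I\to0$.

By (6), $J(s+h)=J(s)-4i\coth2s$. Thus $J+\frac8\pi s\coth2s$ is periodic, entire, even and $O(e^{6|\operatorname{Re}s|})$. It is therefore a linear combination of $1$ and $\cosh4s$, and
$$J=\tilde b-\tfrac8\pi s\coth2s+a_1w$$
with real constants $\tilde b$ and $a_1$.

*Step 3: the constants.* From $e_+e_-=1$ we get $e_\pm'=\pm iJe_\pm/R$, and hence $d'=-Jf$. Comparison with (8) gives $a_1=1$.

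Now integrate $e_+'/e_+$ from $-h/2$ to $h/2$. The result is
$$\exp\Big(-\int_{-\pi/4}^{\pi/4}\frac{J(iy)}{R(iy)}\,dy\Big)=Y(-h/2).$$
By (6) and (1), $\tilde b=b$, so $J=P$.

At $\pm s_0$ we have $R=0$, so $e_+=d\in\{1,-1\}$. It follows that $e_+=\pm e^{i\theta}$ on $[-s_0,s_0]$ and that $\theta(s_0)\in\pi\mathbb Z$. Also $f=\pm g$ on this interval, so the eigenvalue is simple by analyticity. ∎

**Proof of Lemma A.2.** Let $\nu=n$. From the strip $|\operatorname{Im}s|<\pi/2$, remove the set where $w$ is real and $|w|\ge1$. This set consists of six horizontal half-lines, with tips $\pm s_0$ and $\pm s_1\pm h/2$. The remaining domain is simply connected, and the principal root $R$ and the primitive $\theta$ are holomorphic on it. We have $\theta(\bar s)=\overline{\theta(s)}$ and $\theta(-s)=n\pi-\theta(s)$.

On the lower half of the domain,
$$e^{i\theta(s+h)}=Y(s)\,e^{i\theta(s)}. \tag{11}$$
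Indeed, the logarithmic derivatives agree by (6), and the values at $-h/2$ agree by (1).

*Step 1: $\theta\in\pi\mathbb Z$ at all six tips.* At $s_1-h/2$ we have $Y=1$. So (11) and conjugation symmetry show that $\theta(s_1+h/2)$ is real.

To find its value, integrate $P/R$ along three sides of the rectangle $0\le\operatorname{Re}s\le X$, $0\le\operatorname{Im}s\le\pi/4$, and let $X\to\infty$. Inside this rectangle $R=-iw\sqrt{1-w^{-2}}$.

- From $s_0$ to $X$, the integral is purely imaginary.
- From $X$ to $X+h/2$, we have $P/R\to i$, so the integral tends to $-\pi/4$.
- On the top side $s=x+h/2$, we have $\operatorname{Im}P=-2\tanh2x$ and $R=i\sqrt{w^2-1}$. Going back to $s_1+h/2$, the real part of the integral tends to
$$\int_{s_1}^\infty\frac{2\tanh2x}{\sqrt{w^2-1}}\,dx=\frac12\int_1^\infty\frac{dv}{v\sqrt{v^2-1}}=\frac\pi4 .$$

Thus $\theta(s_1+h/2)=\theta(s_0)=n\pi$. The symmetries of $\theta$ handle the other tips.

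*Step 2: $g$ is an eigenfunction.* Across a slit, $R$ changes sign. By Step 1, the two boundary values of $\theta$ add up to a multiple of $2\pi$. So $g=\sin\theta/R$ and $d=\cos\theta$ are continuous across the slits. They are bounded near the tips, and hence holomorphic in the whole strip.

For large $|\operatorname{Re}s|$ we have $|P/R|=1+O(|s|e^{-4|\operatorname{Re}s|})$. Therefore $g=O(e^{-3|\operatorname{Re}s|})$ and $d=O(e^{|\operatorname{Re}s|})$ on closed substrips.

By (11), the pair $(g,d)$ continues meromorphically and satisfies (9) with $f=g$. In particular (5) holds. For $\psi=g\cosh^2s$, equation (9) gives
$$\psi(s\pm h)=\frac{g(s)\pm id(s)}{4\kappa\cosh^2s}.$$
So $\psi$ is holomorphic and $O(e^{-|\operatorname{Re}s|})$ on $|\operatorname{Im}s|\le\pi/2$, and (4) follows.

*Step 3: the norm.* Let $F=(s/h+igd)/R^2$. Using (9) and $d^2+R^2g^2=1$,
$$F(s+h)-F(s)=g^2+\frac{(g+id)^2}{w^2}=g(s)^2+g(s+h)^2 .$$
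Integrate along $\operatorname{Im}s=-\pi/8$. This gives $2\|g\|^2=-2\pi i\sum\operatorname{Res}F$, where the sum is over the four turning points.

Here $e_\pm=e^{\pm i\theta}$, so (10) holds with $J=P$. At a turning point it gives $gd=-P/(ww')$. Using $ww'=4\coth2s$,
$$\operatorname{Res}F=\frac{s/h-iP/(ww')}{-2ww'}=\frac{i(b+w)}{2(ww')^2}.$$
Hence $2\|g\|^2=\pi\Sigma$, and (7) gives the stated norm. ∎

**Proof of Lemma A.3.**

*Step 1: estimates on $b$.* Let $\Omega=\int_{-\pi/4}^{\pi/4}dy/R(iy)$. Equation (1) reads
$$(b-\kappa)\Omega=\operatorname{arccosh}\frac1\kappa+\int_{-\pi/4}^{\pi/4}\frac{\frac8\pi y\cot2y-\kappa\cos^22y}{R(iy)}\,dy .$$
The two terms of the numerator have integrals $\log4$ and $-\pi\kappa/4$. Also
$$1\le\frac1{R(iy)}\le1+\kappa^2,\qquad 0\le\log\frac2\kappa-\operatorname{arccosh}\frac1\kappa\le\kappa^2 .$$
For $\kappa\le1/9$ these bounds give
$$E-\kappa\le(b-\kappa)\Omega\le E,\qquad\tfrac\pi2\le\Omega\le\tfrac\pi2(1+\kappa^2). \tag{12}$$
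In particular $b=\frac2\pi E+O(\kappa)$ and $\Sigma>0$.

*Step 2: the limit $\kappa\to0$.* For $s\ge0$,
$$P=\frac2\pi(E-4s)+w-\frac{16s}{\pi(e^{4s}-1)}+O(\kappa).$$
Put $v=2e^{4s-E}$. On $[0,s_0/2]$, both $v$ and $w$ are $O(\sqrt\kappa)$. On $[s_0/2,s_0]$, we have $v=(1+O(\sqrt\kappa))w$ and $ds=(1+O(\sqrt\kappa))\,dw/(4w)$. Use $v$ as the variable on the first interval and $w$ on the second. Then
$$\frac\pi2\nu=\int_{\kappa/4}^1\frac{\frac2\pi\log(2/v)+v}{4v\sqrt{1-v^2}}\,dv-\int_0^\infty\frac{16s\,ds}{\pi(e^{4s}-1)}+O(E^2\sqrt\kappa).$$
The second integral equals $\pi/6$. With $v=\operatorname{sech}p$, the first equals
$$\frac1{2\pi}\int_0^E\log(2\cosh p)\,dp+\frac\pi8+o(1)=\frac{E^2}{4\pi}+\frac\pi{48}+\frac\pi8+o(1).$$
Therefore $\nu-E^2/(2\pi^2)\to-1/24$.

*Step 3: the derivative.* Since $\partial_Ew=-w$,
$$\partial_E\Big(\frac PR\Big)\,ds=\omega+\frac2\pi\,d\Big(\frac sR\Big),\qquad\omega=\Big(\frac{\partial_Eb-2/\pi}R-\frac{bw^2+w}{R^3}\Big)ds .$$
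The curve $R^2=1-w^2$ is a double cover of the sphere with coordinate $e^{4s}$, branched at the four turning points. It has genus one, and $ds/R$ is holomorphic on it. Let $\gamma_1$ be the cycle $[-h/2,h/2]$ with $R>0$, and let $\gamma_2$ be the cycle over $[-s_0,s_0]$. They cross once.

We have $\oint_{\gamma_1}ds/R=i\Omega$ and $\oint_{\gamma_2}\omega=2\pi\,\partial_E\nu$. Differentiating (1) gives $\oint_{\gamma_1}\omega=0$, because the exact term contributes $i/\sqrt{1-\kappa^2}=i\,\partial_E\operatorname{arccosh}(1/\kappa)$.

The only poles of $\omega$ are the turning points. There $R$ is a local coordinate, and
$$\frac{ds}R=-\frac{dR}{ww'},\qquad\omega=\Big(\frac{b+w}{ww'}\cdot\frac1{R^2}+O(1)\Big)dR .$$
So $\omega$ has no residues, and the residues of $(\int ds/R)\,\omega$ sum to $-\Sigma$. Riemann's bilinear relation [GH78, Ch. 2, §2] states that
$$\oint_{\gamma_1}\frac{ds}R\oint_{\gamma_2}\omega-\oint_{\gamma_2}\frac{ds}R\oint_{\gamma_1}\omega=\pm2\pi i\sum\operatorname{Res}\Big(\omega\int\frac{ds}R\Big),$$
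with the sign set by orientation. Hence $\partial_E\nu=\pm\Sigma/\Omega$. The sign is constant by continuity and positive by Step 2. Thus
$$\partial_E\nu=\frac{(b-\kappa)\Omega}{4(1-\kappa^2)\Omega^2}>0 .$$
By (12) and $E\kappa\le1/2$,
$$|\pi^2\partial_E\nu-E|\le\kappa+E\kappa^2\le\tfrac32\kappa .$$
Integrate from $E$ to $\infty$ and use Step 2. The resulting error is at most $3\kappa/(2\pi^2)\le\kappa/6$. ∎

## B Proof of Theorem 4.1

Write $E_n=\log(32\pi/\lambda_n)$, and let $\ell_n$ be the value of $s_0$ at $\kappa_n$. Then $\ell_n=E_n/4+O(1)$. Lemmas A.2 and A.3 give $\|g_n\|^2=\ell_n+O(1)$. Define
$$\tau_n(s)=\frac{n\pi}2+b_ns-\frac8\pi\int_0^sr\coth2r\,dr .$$
The differences $\tau_n-\tau_k$ are affine functions of $s$.

**Lemma B.1.** *For all $n$ and real $s$, $|g_n(s)|\lesssim\min\{1,e^{-3(|s|-\ell_n)}\}$. Moreover $\|g_n-\mathbf 1_{[-\ell_n,\ell_n]}\sin\tau_n\|_{L^2}\lesssim1$.*

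**Upper bound.** The phase $\theta_{N+1}$ runs continuously from $0$ to $(N+1)\pi$, so the points $r_m$ exist. By (3), the $\alpha_m$ are $N$ distinct zeros of $\phi_{N+1}$ in the disc. By Theorem 2.1 they are exactly the zeros of $\Theta$. Hence $\mathcal V=(\Theta H^2)^\perp$ is spanned by the geometric sequences $(\alpha_m^j)_{j\ge0}$.

Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$, and choose $C$ so that $\tilde\phi_k=\Pi_{\mathcal V}\phi_k$. Taking adjoints in Theorem 2.1 gives $\|(I-\Pi_{\mathcal V})W\|\le\lambda_{N+1}$. Every $v\in\mathcal E_K$ equals $Wv'$ with $\|v'\|\le\|v\|/\lambda_K$. Therefore
$$\|v-\Pi_{\mathcal V}v\|\le\frac{\lambda_{N+1}}{\lambda_K}\|v\| .$$
By (2), this ratio is at most $\exp(-\pi\sqrt{2N+2}+\pi\sqrt{2K+1/6})$. This proves (a), and with it the upper bound in (b).

For Remark 4.2, a combination $v$ of the first $K$ length-$L$ filters agrees on its $L$ taps with $Wv'$, where $\|v'\|\le\|v\|/\lambda_K^{(L)}$. Approximate it by $\Pi_{\mathcal V}Wv'$. The same argument applies to $Z$, whose eigenvalues are simple by Corollary 3.2(b). In that case $\mathcal V$ is again $N$-dimensional and invariant under the backward shift, so it is realized with $N$ states.

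**Lower bound.** Suppose a system with $N$ states has accuracy $\varepsilon$. Let $\mathcal V$ now be the space of square-summable sequences of the form $(c^\top A^jB)_{j\ge0}$, with $c\in\mathbb C^N$. Then $\dim\mathcal V\le N$, and every unit vector of $\mathcal E_K$ is within $\varepsilon$ of $\mathcal V$.

The space $\mathcal V$ is invariant under the backward shift. By Beurling's theorem it is invariant under $T_p^*$ for every bounded holomorphic $p$ on the disc, where $T_p$ is multiplication by $p$. Through $z=\tanh s$ we regard $p$ as a function on $|\operatorname{Im}s|<\pi/4$. Then $GT_p=pG$.

Fix $\eta\in(0,1)$. Let $M$ be the largest integer with
$$\lambda_{K+M}\ge\eta^{-2}\varepsilon\lambda_K. \tag{13}$$
By (2), $M=(1+o(1))\frac{\sqrt{2K}}\pi\log\frac1\varepsilon=o(K)$. We will show that $N-K\ge(1-O(\eta))M$ for large $K$. Implied constants below do not depend on $\eta$.

*Step 1: generating later eigenfunctions.* Put $\ell=\ell_K$. Uniformly for $K-1\le n\le K+M$ we have $\ell_n/\ell\to1$. Lemma B.1 then gives
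$$\big\|\hat g_n-\ell^{-1/2}\mathbf 1_{[-\ell,\ell]}\sin\tau_n\big\|=o(1). \tag{14}$$
Let $\chi=\sin(\tau_K-\tau_{K-1})=\cos\xi s$, where $\xi=b_K-b_{K-1}$. By Lemma A.3 and (2), $\xi\ell\to\pi/2$. For $K<n\le K+M$, define
$$p_n=\frac{\chi\,\sin(\tau_n-\tau_{K-1})}{\chi^2+\eta^2},\qquad q_n=-\frac{\chi\,\sin(\tau_n-\tau_K)}{\chi^2+\eta^2}.$$
The addition formula for the sine gives
$$p_n\sin\tau_K+q_n\sin\tau_{K-1}=\frac{\chi^2}{\chi^2+\eta^2}\sin\tau_n .$$
On the real line, $p_n$ and $q_n$ are real and bounded by $1/\eta$. Since $\xi\ell\to\pi/2$, we also have $\ell^{-1}\int_{-\ell}^\ell\eta^4(\chi^2+\eta^2)^{-2}ds\lesssim\eta$. With (14), for large $K$,
$$\|p_n\hat g_K+q_n\hat g_{K-1}-\hat g_n\|\lesssim\sqrt\eta. \tag{15}$$

*Step 2: the size of the multipliers.* On $|\operatorname{Im}s|<\pi/4$ we have $|\operatorname{Im}\chi|\le\eta/2$ for large $K$, because $\xi\to0$. Hence
$$\Big|\frac\chi{\chi^2+\eta^2}\Big|=\frac12\Big|\frac1{\chi+i\eta}+\frac1{\chi-i\eta}\Big|\le\frac2\eta .$$
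On the same strip, for $k\in\{K-1,K\}$, Lemma A.3 gives
$$|\sin(\tau_n-\tau_k)|\le e^{\frac\pi4|b_n-b_k|}\lesssim\sqrt{\lambda_K/\lambda_n}.$$
Define
$$v_n=G^*(p_n\hat g_K+q_n\hat g_{K-1})=\sqrt{\lambda_K}\,T_{p_n}^*\phi_K+\sqrt{\lambda_{K-1}}\,T_{q_n}^*\phi_{K-1}.$$
These bounds and the invariance of $\mathcal V$ give
$$\|v_n\|\le Q,\qquad\operatorname{dist}(v_n,\mathcal V)\le\varepsilon Q,\qquad\text{with }Q\lesssim\frac{\lambda_K}{\eta\sqrt{\lambda_{K+M}}}.$$

*Step 3: removing the first $K$ directions.* Let $\mathcal V'=\mathcal V\cap\mathcal E_K^\perp$. This is the orthogonal complement of $\Pi_{\mathcal V}\mathcal E_K$ in $\mathcal V$. For $\phi\in\mathcal E_K$ we have $\|\Pi_{\mathcal V}\phi\|\ge\|\phi\|/2$, so $\dim\mathcal V'\le N-K$.

The vector $v_n^\perp=(I-\Pi_K)v_n$ is within $2\varepsilon Q$ of $\mathcal V$. For $\phi\in\mathcal E_K$,
$$|\langle v_n^\perp,\Pi_{\mathcal V}\phi\rangle|=|\langle v_n^\perp,\Pi_{\mathcal V}\phi-\phi\rangle|\le\varepsilon Q\|\phi\| .$$
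So its component in $\Pi_{\mathcal V}\mathcal E_K$ has norm at most $2\varepsilon Q$. Hence some $v_n'\in\mathcal V'$ satisfies $\|v_n^\perp-v_n'\|\le4\varepsilon Q$.

*Step 4: counting dimensions.* Consider the $M\times M$ matrix
$$X_{mn}=\lambda_m^{-1/2}\langle v_n',\phi_m\rangle,\qquad K<m,n\le K+M .$$
Its rank is at most $N-K$. We have
$$\lambda_m^{-1/2}\langle v_n^\perp,\phi_m\rangle=\langle p_n\hat g_K+q_n\hat g_{K-1},\hat g_m\rangle .$$
By (15), Bessel's inequality and (13), each column of $X-I$ has norm at most
$$O(\sqrt\eta)+\frac{4\varepsilon Q}{\sqrt{\lambda_{K+M}}}\lesssim\sqrt\eta .$$
Therefore $\dim\ker X\le\|X-I\|_F^2\lesssim\eta M$, and $N-K\ge(1-O(\eta))M$. Letting $\eta\to0$ proves (b). ∎

### B.1 Proof of Lemma B.1

By parity, take $s\ge0$, and put $x=s-\ell_n$. We have $w\le e^{4x}$ for $x\le0$, and $e^{4x}\le w\lesssim e^{4x}$ for $x\ge0$. By Lemma A.3, $|P-w|\lesssim1+|x|$.

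- For $x\le-1$, both $P/R-\tau_n'$ and $1/R-1$ are $O(e^{4x})$. Since $\theta_n(0)=\tau_n(0)$, we get $g_n=\sin\tau_n+O(e^{4x})$.
- For $|x|\le1$, we have $|R|\gtrsim|x|^{1/2}$. Hence $|\theta_n-n\pi|\lesssim|x|^{1/2}$ and $|g_n|\lesssim1$.
- For $x\ge1$, we have $|P/R|\le1+O(xe^{-4x})$ and $|R|\gtrsim e^{4x}$. Hence $|\theta_n-n\pi|\le x+O(1)$ and $|g_n|\lesssim e^{-3x}$.

Both claims follow. ∎

## C Proofs of the Corollaries

**Proof of Corollary 3.2.** (a) Let $\Pi$ project onto the first $L$ coordinates. Then
$$\|(I-\Pi)W^{1/2}\|^2\le\sum_{j\ge L}W_{jj}=\frac4{(2L+1)(2L+3)}\le L^{-2}.$$
The operators $\Pi W\Pi$ and $W^{1/2}\Pi W^{1/2}$ have the same nonzero eigenvalues. Weyl's inequality gives the first claim.

For $v=\phi_n^{(L)}$,
$$\|(W-\lambda_n^{(L)})v\|=\|(I-\Pi)Wv\|\le\sqrt{\lambda_n}/L .$$
By (2), the distance from $\lambda_n$ to the rest of the spectrum is $\gtrsim\lambda_n/\sqrt n$. If $L^{-2}$ is at most half this distance, expanding $v$ in the $\phi_m$ gives the second claim. Otherwise $L^{-1}\sqrt{n/\lambda_n}\gtrsim1$, and the claim is trivial.

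(b) The matrix $W$ is the direct sum of its blocks on even and on odd coordinates. With $\beta=\alpha^2$, their entries are
$$\int_0^1(1-\beta)^2\beta^{i+j-1/2}d\beta\qquad\text{and}\qquad\int_0^1(1-\beta)^2\beta^{i+j+1/2}d\beta .$$
Thus $W_{\rm odd}\preceq Z\preceq W_{\rm even}$. Since $\theta_n-n\pi/2$ is odd, $g_n$ is even for odd $n$ and odd for even $n$. So $W_{\rm even}$ has eigenvalues $\lambda_{2k-1}$ and $W_{\rm odd}$ has eigenvalues $\lambda_{2k}$. The min-max principle and (2) finish the proof. ∎

**Proof of Corollary 3.3.** For $\alpha=\tanh s$, put
$$m_n(\alpha)=\langle\mu(\alpha),\phi_n\rangle=\sqrt{\lambda_n}\,\cosh s\;\hat g_n(s).$$
We have $e^{\ell_n}\asymp\lambda_n^{-1/4}$ and $\|g_n\|^2\asymp\sqrt n$. Lemma B.1 therefore gives
$$m_n(\alpha)^2\lesssim n^{-1/2}\min\{\lambda_n^{1/2},\ \lambda_n^{-1/2}(1-\alpha^2)^2\}.$$
Summing with the help of (2),
$$\sum_{n>K}m_n(\alpha)^2\lesssim\lambda_K^{1/2},\qquad\sum_{n\le K}m_n(\alpha)^2\lesssim\lambda_K^{-1/2}(1-\alpha^2)^2 .$$
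The first sum is the squared projection error, so it gives the upper bound. For the lower bound, note that $\|\mu(\alpha)\|^2=1-\alpha^2$. Choose $1-\alpha^2=c\lambda_K^{1/2}$ with a small absolute constant $c$. The second sum is then at most half of $\|\mu(\alpha)\|^2$.

For the STU, we follow [ASCH23] in taking second differences:
$$y_t-y_{t-2}=(CB+D)u_t+CABu_{t-1}-Du_{t-2}-\sum_{n\ge1}C\,m_n(A)\,B\,U_{t-2,n}.$$
Choose the weights to keep the terms with $n\le K$. By the Cauchy–Schwarz and Parseval inequalities, the omitted part has norm at most
$$\|C\|\,\Big\|\sum_{n>K}m_n(A)^2\Big\|^{1/2}\|B\|\,\Big(\sum_n\|U_{t-2,n}\|^2\Big)^{1/2}\lesssim\|B\|\,\|C\|\,\lambda_K^{1/4}a\sqrt t .$$
The output error at time $t$ is a sum of at most $t$ such terms. ∎
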